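\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sharp Convergence Thresholds for Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Chauhan, Lenzner and Molitor proved that improving swaps converge in Schelling's model with two types of strategic agents if the tolerance parameter $\tau$ is at most $\frac12$ or the network is regular. We determine, for every finite set of neighborhood sizes, the exact range of $\tau$ in which convergence is guaranteed on all networks with these sizes. We do so both for agents without location preferences and for agents with individual favorite nodes. For a common favorite node we give an exact answer when all sizes are at least $3$ and exceed $1/\tau$.

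Our results refute their conjecture that a potential function exists for individual favorites and $\tau<\frac12$, already on regular networks. Moreover, for every $0<\tau\le\frac12$, two distinct favorite nodes suffice for an instance without any stable placement, and for rational $\tau$ in this range deciding existence is NP-complete.
\end{abstract}

\section{Introduction}
Many cities consist of nearly homogeneous districts although few residents ask for this. Schelling~\cite{Sch71} explained the phenomenon with agents of two types who relocate whenever less than a $\tau$-fraction of their neighbors share their type. Chauhan, Lenzner and Molitor~\cite{CLM18} turned this process into a game on a network. Two agents exchange their homes if both gain, and as a secondary goal an agent may want to live near a favorite node.

Their main result concerns the swap game without location preferences. It always converges if $\tau\le\frac12$, and on regular networks it converges for every $\tau$. With individual favorites they proved convergence on regular networks for $\tau\ge\frac12$ and on rings. They conjectured that a potential function also exists for $\tau<\frac12$, and that stable placements always exist.

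We show that regularity and the bound $\frac12$ are special cases of one arithmetic condition linking $\tau$ to the neighborhood sizes, and that this condition is necessary. We then find the corresponding condition for individual favorites and disprove both conjectures for the swap game.

\subsection{Related Work}
Rigorous results on the random process are due, among others, to Zhang~\cite{Zha04} and Brandt et al.~\cite{BIKK12}. We concentrate on strategic swaps with two types.

Echzell et al.~\cite{EFL19} dropped the location preferences and showed that for $\frac12<\tau<1$ convergence can fail on arbitrary networks. Agarwal et al.~\cite{AEGV20} studied the case $\tau=1$, following Elkind et al.~\cite{EGISV19}. They found a tree of maximum degree $3$ without a stable placement. They also proved, by a reduction from \textsc{Clique}, that deciding existence is NP-complete if some agents are stubborn, that is, unable to move. Kreisel et al.~\cite{KBFN22} proved hardness for $\tau=1$ without stubborn agents.

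Closest to our classification is the work of Bil\`o et al.~\cite{BBLM22}, again for $\tau=1$ and without favorite nodes. They proved convergence if all degrees differ by at most one and on grids with four neighbors, and they gave an improving response cycle on grids with eight neighbors. The same authors studied single-peaked utilities~\cite{BBLM22b}.

To our knowledge, the convergence results of~\cite{CLM18} for favorite nodes have not been extended, and existence of stable placements with individual favorites has remained open for $\tau\le\frac12$.

\subsection{Model and Notation}
We use the model of~\cite{CLM18}. The network $G$ is connected and undirected and has $n$ nodes. For a window size $w\ge1$, the \emph{neighbors} of a node $v$ are the other nodes within distance $w$, and their number is the \emph{size} of $v$. For $w=1$ this is the degree.

There are $n$ agents, each red or blue, with at least two of each color. A \emph{placement} is a bijection from agents to nodes, and a node takes the color of its agent. The \emph{friends} of an agent are her neighbors of her own color, and her \emph{ratio} is the fraction of her neighbors who are friends. Given $\tau\in(0,1]$, her \emph{discontent} is $\max(0,\tau-\text{ratio})$. She is \emph{happy} if it is $0$.

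In the \emph{Swap Schelling Game (SSG)} every agent has a favorite node. She lexicographically minimizes first her discontent and then her distance to that node. In the \emph{cf-SSG} all agents have the same favorite node, and in the \emph{u-SSG} only discontent matters. A swap of two agents is \emph{improving} if both strictly gain. A placement is \emph{stable} if it admits no improving swap.

An instance is a \emph{potential game} if it has no \emph{improving response cycle (IRC)}, or equivalently, if every sequence of improving swaps is finite (cf.~\cite{MS96}). As in~\cite{CLM18}, $\Phi$ denotes the number of pairs of neighbors with different colors.

Let $\cD$ be a finite non-empty set of positive integers. A variant \emph{converges on $\cD$} for a given $\tau$ if every instance whose sizes all lie in $\cD$ is a potential game. Here $G$, $w$, the number of red agents and the favorite nodes are arbitrary. All our counterexamples have $w=1$, so the results also hold if $w=1$ is fixed and $\cD$ is a set of degrees.

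\subsection{Our Contribution}
For sizes $d$ and $d'$ with $g=d-d'\ge2$ let
\[
\theta(d,d')=\frac1d\left(\left\lfloor\frac{\lceil g/2\rceil}{g}\,d\right\rfloor+1\right).
\]
Let $\tau^*(\cD)$ be the minimum of $\theta(d,d')$ over all such pairs in $\cD$, and let $\tau^*(\cD)=1$ if there is no such pair. Table~\ref{tab} summarizes our convergence results.

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l}
 & previously known to converge & this paper\\ \hline
u-SSG & $\tau\le\frac12$; regular~\cite{CLM18}; & converges on $\cD$ iff $\tau\le\tau^*(\cD)$ (T.\ref{thm:u})\\
 & degrees within one~\cite{BBLM22} & \\ \hline
cf-SSG & regular~\cite{CLM18} & converges if $\max\cD-\min\cD\le1$ or $\tau\le1/\max\cD$;\\
 & & fails if $d,d'\in\cD$, $3\le d'\le d-2$, $\tau>1/d'$ (T.\ref{thm:cf})\\ \hline
SSG & regular with $\tau\ge\frac12$; & converges on $\cD$ iff $\cD=\{d\}$ and $2\lceil\tau d\rceil\ge d$,\\
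 & rings with $w=1$~\cite{CLM18} & or $\cD=\{1,2\}$ and $\tau\le\frac12$ (T.\ref{thm:ssg})
\end{tabular}
\caption{Convergence results. ``Regular'' means that all nodes have the same size, which is the property used in the proofs of~\cite{CLM18}.}
\label{tab}
\end{table}

Since $\tau^*(\cD)>\frac12$ for every $\cD$, Theorem~\ref{thm:u} strictly extends the main theorem of~\cite{CLM18}. Together, Theorems~\ref{thm:u}, \ref{thm:cf} and~\ref{thm:ssg} contain all five convergence theorems for swaps in that paper. The classification is complete for the u-SSG and the SSG, and partial for the cf-SSG.

Most positive results come from a finer analysis of the potentials of~\cite{CLM18}. Paths and the cf-SSG with small $\tau$ need new arguments, because there $\Phi$ can increase. Except on paths, all our IRCs come from a single construction.

Finally, Theorem~\ref{thm:np} shows that for every $\tau\in(0,\frac12]$ the SSG can lack a stable placement, and that for rational $\tau$ in this range deciding existence is NP-complete. This is the range in which the u-SSG converges on every network. The construction uses two favorite nodes and no stubborn agents.

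\section{Dynamic Properties}
We first describe a single swap and our method for building cycles. Then we treat the three variants in turn.

\subsection{Swaps and Carousels}
Two agents of the same color exchange their ratios when they swap, and $\Phi$ does not change. Such a swap is improving only if both keep their discontent and get closer to their favorites. In particular, it is never improving in the u-SSG or the cf-SSG.

For agents $x,y$ of different colors we use the following notation. Their nodes have sizes $d$ and $d'$, and they have $a$ and $b$ friends, respectively. We set $e=1$ if they are neighbors and $e=0$ otherwise. After the swap, $x$ has $d'-b-e$ friends and $y$ has $d-a-e$. Hence $\Phi$ changes by
\begin{equation}\label{eq:phi}
\Delta\Phi=2(a+b+e)-d-d'.
\end{equation}
Part (a) of the next lemma is essentially the computation in~\cite[Lemma~2.2]{BBLM22}.

\begin{lemma}\label{lem:swap}
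Consider a swap of agents of different colors.
\begin{enumerate}[label=(\alph*),nosep]
\item If $|d-d'|\le1$ and the ratio of one of the agents increases, then $\Phi$ decreases.
\item If $d=d'$, $2\lceil\tau d\rceil\ge d$ and the swap is improving in the SSG, then either $\Phi$ decreases, or $\Phi$ and both ratios stay the same.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the ratio of $x$ increases, then $\frac ad+\frac{b+e}{d'}<1$. So $a+b+e\le\max(d,d')-1$, and~\eqref{eq:phi} is negative.

(b) Both numbers of friends change by $\delta=d-a-b-e$, and $\Delta\Phi=-2\delta$. If $\delta<0$, both agents must be happy after the swap. With $\ell=\lceil\tau d\rceil$ this gives $a\ge\ell+1$ and $d-a-e\ge\ell$. Then $d\ge2\ell+1$, a contradiction.
\end{proof}

The standard doubling trick lets us ignore missing edges in our constructions.

\begin{lemma}\label{lem:fill}
Let $H$ be a connected graph in which each node $v$ has a target $d(v)\in\cD$ with $d(v)\ge\deg_H(v)$. Then $H$ is an induced subgraph of a connected graph with all degrees in $\cD$, in which each $v\in H$ has degree $d(v)$ and distances between nodes of $H$ are unchanged.
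\end{lemma}
\begin{proof}
While some node is below its target, take two copies of the current graph, with the same targets, and join each such node to its twin. This lowers the largest deficit by one. Projecting a walk onto one copy does not lengthen it, so distances are preserved.
\end{proof}

\begin{definition}
A \emph{carousel} consists of \emph{stations} $s\in\mathbb Z_L$, each a \emph{leader} or a \emph{follower}, and arcs from leaders to followers. Station $s$ is incident to $k_s\ge1$ arcs. It has a size $d_s\in\cD$ and an integer $r_s\ge0$ with $r_s+k_s\le d_s$. For leaders we require $k_s<d_s$. The \emph{entry value} $\alpha_s$ and \emph{exit value} $\omega_s$ are
\[
(\alpha_s,\omega_s)=\Big(\frac{r_s}{d_s},\frac{r_s+k_s}{d_s}\Big)\ \text{for a leader},\qquad
(\alpha_s,\omega_s)=\Big(\frac{r_s+k_s}{d_s},\frac{r_s}{d_s}\Big)\ \text{for a follower}.
\]
\end{definition}

The \emph{base graph} of a carousel has \emph{rotating} nodes $(s,t)$ with $t\in\mathbb Z_4$. For every arc $s\to s'$ and every $t$, a \emph{rotating edge} joins $(s,t)$ and $(s',t+1)$. Each node $(s,t)$ also has $d_s-k_s$ pendant \emph{static} nodes, of which $r_s$ are red and the others blue. Their agents never move. We use $w=1$.

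We perform swaps in rounds $j=0,1,2,\dots$. Before round $j$, the node $(s,t)$ is red if and only if $t\in\{j-2,j-1\}$ modulo $4$. In round $j$ we swap, for each $s$, the red agent on $(s,j-2)$ with the blue agent on $(s+1,j)$. This produces the coloring required for round $j+1$.

Throughout round $j$, the nodes with $t=j-1$ are red and those with $t=j+1$ are blue. All rotating neighbors of the swapped nodes are of these two kinds. Hence the red fraction is $\omega_s$ around $(s,j-2)$ and $\alpha_{s+1}$ around $(s+1,j)$. So in every swap along the \emph{link} from $s$ to $s+1$,
\[
\text{red's ratio goes from $\omega_s$ to $\alpha_{s+1}$, and blue's from $1-\alpha_{s+1}$ to $1-\omega_s$.}
\]
A link is \emph{safe} if it increases neither agent's discontent. This holds if $\omega_s\le\alpha_{s+1}$, and also if both values lie in $[\tau,1-\tau]$. A link is \emph{red-strict} if it decreases red's discontent, and \emph{blue-strict} if it decreases blue's.

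\begin{lemma}\label{lem:car}
Let $\max\cD\ge3$ and consider a carousel all of whose links are safe.
\begin{enumerate}[label=(\alph*),nosep]
\item If every link is both red-strict and blue-strict, the u-SSG does not converge on $\cD$.
\item Suppose that leaders and followers alternate, that $k_s<d_s$ for all $s$, that links into leaders are red-strict, and that links into followers are blue-strict. Then the cf-SSG does not converge on $\cD$.
\item If the arcs form a perfect matching, some link is red-strict and some link is blue-strict, then the SSG does not converge on $\cD$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we extend the base graph to a connected graph in which the rotating nodes get no new edges and all other nodes have degree at most $3$. We then apply Lemma~\ref{lem:fill}, with target $\max\cD$ for the non-rotating nodes. New nodes receive arbitrary agents. It suffices to make every swap of every round improving, since an infinite improving sequence contains an IRC.

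(a) Every component of the base graph contains a static node. Join all static nodes by a path.

(b) Take a complete binary tree of sufficient depth $h$. For each follower node, identify one of its static neighbors with its own leaf of the tree. Let the root be the common favorite. Follower nodes have distance $h+1$ from it and leader nodes have distance $h+2$. In each swap, the agent who moves to a leader node decreases her discontent. Her partner gets closer and does not increase her discontent.

(c) Here $L$ is even, so the four \emph{orbits} $O_i=\{(s,i+2s):s\in\mathbb Z_L\}$, $i\in\mathbb Z_4$, are well defined. Each moving agent stays in one orbit. She visits its nodes cyclically, by increasing $s$ if she is red and by decreasing $s$ if she is blue. A rotating edge joins nodes whose second coordinates differ in parity, so an orbit contains at most one of its ends.

A \emph{class} consists of the agents of one color in one orbit. For each of the eight classes, rank the nodes of its orbit $L,L-1,\dots,1$ in the order of visit, starting with a node entered through a link that is strict for its color. We construct a favorite node for the class whose distance to these nodes increases with the rank. Then every move either decreases the discontent, or does not increase it and decreases the distance.

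Fix $h$ with $2^h\ge\max(8,2L)$ and let $\Lambda=h+L+2$. For each class, add a complete binary tree of depth $h$ whose root is the favorite of the class. For each of the $2L$ rotating edges, add such a tree rooted at a static neighbor of the leader node of the edge. For every class and every rotating edge, join unused leaves of their two trees by a \emph{long path} of length $\Lambda+2\rho$. Here $\rho$ is the rank of the end of the edge in the orbit of the class, and $\rho=0$ if there is no such end.

The direct route from the favorite to the node of rank $\rho$ has length $2h+\Lambda+2\rho+1$ or $2h+\Lambda+2\rho+2$. Any other route traverses at least three long paths, and $3\Lambda>2h+\Lambda+2L+2$. So the distance increases with the rank.
\end{proof}

\subsection{Dynamic Properties without Location Preferences}

\begin{theorem}\label{thm:u}
The u-SSG converges on $\cD$ if and only if $\tau\le\tau^*(\cD)$. In that case every improving swap decreases $\Phi$.
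\end{theorem}
\begin{proof}
For $d\ge d'$ put $g=d-d'$ and $\sigma=\lceil(d+d')/2\rceil=d'+\lceil g/2\rceil$. Multiplying out shows that, for every $a$,
\begin{equation}\label{eq:key}
\frac ad+\frac{\sigma-a}{d'}<1\iff a\,g>\lceil g/2\rceil\,d .
\end{equation}

Consider an improving swap that does not decrease $\Phi$, and let $x$ be on the node of larger size $d$. By Lemma~\ref{lem:swap}(a) we have $g\ge2$, and by~\eqref{eq:phi} we have $b+e\ge\sigma-a$. Since $x$ gains, $\frac ad+\frac{b+e}{d'}<1$. Now~\eqref{eq:key} yields $\frac ad\ge\theta(d,d')$. As $x$ was unhappy, $\tau>\theta(d,d')\ge\tau^*(\cD)$. This proves sufficiency and the second claim.

Conversely, let $\tau>\theta(d,d')$ for some $d,d'\in\cD$ with $g\ge2$. Put $a=d\,\theta(d,d')$ and $b=\sigma-a$. We have
\[
\frac{\lceil g/2\rceil}{g}\,d=\frac{\lceil g/2\rceil}{g}\,d'+\lceil g/2\rceil<\sigma ,
\]
so $a\le\sigma<d$ and $b\ge0$. By~\eqref{eq:key} and the choice of $a$,
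\begin{equation}\label{eq:ab}
\frac ad+\frac b{d'}<1\qquad\text{and}\qquad\frac b{d'}<\frac12<\frac ad<\tau .
\end{equation}
Thus $\lambda=d'-2b$ and $\mu=2a-d$ are positive, and $\mu-\lambda=2\sigma-d-d'\ge0$.

Take $\lambda$ leaders with $d_s=d$ and $r_s=d-a$, and $\mu$ followers with $d_s=d'$ and $r_s=b$. Draw an arc from every leader to every follower, and note that $\mu<d$. Leaders have the values $(1-\frac ad,\frac ad)$ and followers have $(1-\frac b{d'},\frac b{d'})$. Since $\lambda\le\mu$, we can order the stations cyclically so that no two leaders are consecutive.

On a link between a leader and a follower, in either order, one ratio goes from $\frac ad$ to $1-\frac b{d'}$ and the other from $\frac b{d'}$ to $1-\frac ad$. On a link between two followers, both go from $\frac b{d'}$ to $1-\frac b{d'}$. By~\eqref{eq:ab} all links are strict for both colors, so Lemma~\ref{lem:car}(a) applies.
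\end{proof}

\begin{remark}
Grids with eight neighbors have degrees in $\{3,5,8\}$, and $\tau^*(\{3,5,8\})=\frac35$. So the u-SSG with $w=1$ converges on them for $\tau\le\frac35$, whereas it can cycle for $\tau=1$~\cite{BBLM22}. The threshold refers to the worst network with the given sizes, and a particular network may converge beyond it.
\end{remark}

\subsection{Dynamic Properties with a Common Favorite}

\begin{theorem}\label{thm:cf}
The cf-SSG converges on $\cD$ if
\begin{enumerate}[label=(\alph*),nosep]
\item $\max\cD-\min\cD\le1$, or
\item $\tau\le1/\max\cD$.
\end{enumerate}
It does not converge on $\cD$ if there are $d,d'\in\cD$ with $3\le d'\le d-2$ and $\tau>1/d'$.
\end{theorem}
\begin{proof}
Let $f$ be the common favorite.

(a) In any swap, one of the agents does not get closer to $f$. If the swap is improving, her ratio increases, and $\Phi$ decreases by Lemma~\ref{lem:swap}(a).

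(b) Now an agent is happy if and only if she has a friend. Suppose that there is an IRC, and call the nodes involved in its swaps \emph{active}. Every swap changes the colors of both its nodes, so each active node is left by agents of both colors.

Let $v$ be an active node closest to $f$. An agent who leaves $v$ does not get closer to $f$, so she has no friend on $v$. Hence every neighbor of $v$ takes both colors and is active. By the choice of $v$ this forces $v=f$.

Suppose that $f$ and a node at distance $1$ from $f$ have the same color at some time. Then both agents are happy. The agent on $f$ cannot gain, and the other one can gain only by moving to $f$. So neither ever moves again, although $f$ is active. Hence all nodes at distance $1$ from $f$ always differ in color from $f$. A swap recolors just two nodes, so there is only one such node $z$, and $f$ and $z$ swap only with each other.

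Consider such a swap, in which $x$ moves from $f$ to $z$ and $y$ moves from $z$ to $f$. Agent $x$ had no friend before it and is happy after it.
\begin{itemize}[nosep]
\item If $w\ge2$, the nodes at distance $2$ from $f$ have the color of $y$. So $y$ now has a friend at distance $2$ from $f$, and she does not leave $f$ while this friend stays.
\item If $w=1$, then $x$ now has a friend at distance $2$ from $f$. She does not leave $z$ while this friend stays, because she would be unhappy on $f$.
\end{itemize}
In both cases the friend is happy and could gain only by moving to $f$ or $z$, which she cannot do. So $f$ and $z$ never swap again, a contradiction.

For the negative claim let $g=d-d'$. Alternate $d'-1$ leaders with $d_s=d$, $r_s=g$ and $d'-1$ followers with $d_s=d'$, $r_s=1$. Draw all arcs from leaders to followers. The values are $(\frac gd,\frac{d-1}d)$ for leaders and $(1,\frac1{d'})$ for followers.

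A link into a follower goes from $\frac{d-1}d$ to $1$, so it is safe and blue-strict. A link into a leader goes from $\frac1{d'}<\tau$ to $\frac gd$. Since $(d'-1)(g-1)>1$, we have $\frac gd>\frac1{d'}$, so this link is safe and red-strict. Lemma~\ref{lem:car}(b) applies.
\end{proof}

\begin{remark}
If all sizes in $\cD$ are at least $3$ and exceed $1/\tau$, then condition (a) is necessary and sufficient. On the class of all networks of maximum degree at most $\Delta$, with $\Delta\ge5$ and $w=1$, convergence is guaranteed for $\tau\le\frac1\Delta$ and fails for $\tau>\frac1{\Delta-2}$.
\end{remark}

\subsection{Dynamic Properties with Individual Favorites}
Paths need separate treatment, so we begin with them.

\begin{theorem}\label{thm:path}
Let $w=1$. If $\tau\le\frac12$, the SSG on any path is a potential game. If $\tau>\frac12$, the SSG on the path with nine nodes can have an IRC.
\end{theorem}
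\begin{proof}
Number the nodes $1,\dots,n$ along the path. We call $1$ and $n$ the \emph{ends} and the other nodes \emph{inner}.

Let $\tau\le\frac12$, so that an agent is happy if and only if she has a friend. A move of an agent is a \emph{rescue} if it turns her from unhappy to happy. Every other move in an improving swap brings her closer to her favorite. For an agent $x$ with favorite $f$ define
\[
\psi_x(v)=\sgn\big(|f-v|-|f-1|\big)+\sgn\big(|f-v|-|f-n|\big).
\]
This is a non-decreasing function of $|f-v|$. It lies in $[-2,0]$ on inner nodes and in $[-1,1]$ on the ends. A move that is not a rescue never increases $\psi_x$, and it decreases $\psi_x$ if it starts or stops at an end.

Let $\Psi$ be $2\Phi$ plus the sum of all $\psi_x$, evaluated at the current positions. We claim that no improving swap increases $\Psi$, and that an improving swap which preserves $\Psi$ has two properties:
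\begin{enumerate}[label=(\roman*),nosep]
\item if it involves an end, then the two agents have different colors, they are not neighbors, and the agent leaving that end is unhappy;
\item if it contains a rescue, then it is between the two ends.
\end{enumerate}

\emph{Case 1: no rescue.} If both nodes are inner, $\Phi$ does not increase, by Lemma~\ref{lem:swap}(b). So let $x$ start at an end. Then the sum of the $\psi$-values drops by at least $2$. If the colors agree, $\Psi$ drops. Otherwise $d=1$ and $a+e\le1$. If $a+e=1$, then $y$ has no friend after the swap and therefore had none before. So $\Delta\Phi=1-d'\le0$ and $\Psi$ drops. If $a=e=0$, then $\Delta\Phi=2b-1-d'\le1$. So $\Psi$ does not increase, and (i) holds.

\emph{Case 2: $x$ is rescued and $e=1$.} Then $a=0$. Since $x$ finds a friend at the node of $y$, that node is inner and $b=0$. So $-\Delta\Phi=d+d'-2\ge1$ is the number of inner nodes in the swap. An agent who moves one step to an inner node raises her $\psi$-value by at most $1$. An agent who arrives at an end has only her partner as a neighbor and is not rescued. Hence $\Psi$ drops.

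\emph{Case 3: $x$ is rescued and $e=0$.} By~\eqref{eq:phi}, agent $x$ contributes $2(2a-d)+\Delta\psi_x$ to the change of $\Psi$, and likewise $y$. An agent rescued from an inner node contributes at most $-4+3$. An agent rescued from an end contributes at most $-2+2$, with equality only if she moves to the other end. Since $x$ finds a friend, $b\le d'-1$. So if $y$ is not rescued, she contributes at most $0$. Hence $\Psi$ does not increase. If it is preserved, the swap is between the ends and $a=b=0$. This proves the claim.

Now suppose that there is an IRC. All its swaps preserve $\Psi$. It contains a rescue, since otherwise the total distance to the favorites would keep decreasing. By (ii), node $1$ takes part in a swap. By (i), it is left by unhappy agents of both colors. So node $2$ takes both colors and is involved in some swap.

By (i) and (ii), each swap of node $2$ is with a node $v\ge3$ and contains no rescue. The favorite of the agent leaving node $2$ is then larger than $\frac{2+v}2$, and the favorite of the arriving agent is smaller than $\frac{2+v}2$. So the favorite of the occupant of node $2$ decreases whenever the occupant changes. This is impossible in a cycle.

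Let $\tau>\frac12$ and $n=9$. Color $3,5,6,7,9$ red and $1,2,4,8$ blue. The agents on $1,8,9$ have favorite $9$, and those on $2,4,6$ have favorite $1$. The agents on $3,5,7$ will not move.
\begin{itemize}[nosep]
\item Swap $9$ and $2$. Red's ratio rises from $0$ to $\frac12$, and blue's from $\frac12$ to $1$.
\item Swap $6$ and $1$, and then $2$ and $4$. In both swaps the two agents keep their ratios and get closer to their favorites.
\end{itemize}
The result is the mirror image of the initial placement, including the favorites of the moving agents. So the sequence can be continued forever.
\end{proof}

\begin{theorem}\label{thm:ssg}
The SSG converges on $\cD$ if and only if
\begin{enumerate}[label=(\alph*),nosep]
\item $\cD=\{d\}$ and $2\lceil\tau d\rceil\ge d$, or
\item $\cD=\{1,2\}$ and $\tau\le\frac12$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a) we use the potential of~\cite{CLM18}: the pair consisting of $\Phi$ and the total distance to the favorites, ordered lexicographically. By Lemma~\ref{lem:swap}(b), an improving swap either decreases $\Phi$, or preserves $\Phi$ and the discontent of both agents. In the latter case both get closer. Condition (a) always holds for $d\le2$.

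If $\cD=\{1,2\}$, then $n\ge4$ forces $w=1$, and $G$ is a ring or a path. Rings are covered by (a), and paths by Theorem~\ref{thm:path}.

It remains to find IRCs when $d=\max\cD\ge3$ and (a) fails. We use carousels whose arcs form an arbitrary perfect matching between leaders and followers. We describe each station by its pair $(\alpha_s,\omega_s)$, whose denominator is its size.

First let $\cD=\{d\}$, and let $\ell=\lceil\tau d\rceil$ satisfy $2\ell<d$. Take the four stations
\[
\Big(\frac{d-\ell+1}d,\frac{d-\ell}d\Big),\quad
\Big(\frac\ell d,\frac{\ell+1}d\Big),\quad
\Big(\frac\ell d,\frac{\ell+1}d\Big),\quad
\Big(\frac\ell d,\frac{\ell-1}d\Big).
\]
The middle two are leaders and the others are followers. The first three links involve only values in $[\frac\ell d,\frac{d-\ell}d]\subseteq[\tau,1-\tau]$, so they are safe. On the last link both ratios rise from $\frac{\ell-1}d<\tau$ to $\frac{d-\ell+1}d$. Lemma~\ref{lem:car}(c) applies.

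Now let $\cD$ contain some $d'<d$, and put $g=d-d'$. Define three blocks of $d'$ stations each:
\begin{itemize}[nosep]
\item $F$ consists of the followers $(\frac i{d'},\frac{i-1}{d'})$ for $i=d',\dots,1$;
\item $U$ consists of the leaders $(\frac id,\frac{i+1}d)$ for $i=g,\dots,d-1$;
\item $U'$ consists of the leaders $(\frac id,\frac{i+1}d)$ for $i=0,\dots,d'-1$.
\end{itemize}
Arrange the stations as $F,U,F,U'$. All links have $\omega_s=\alpha_{s+1}$, with two exceptions. The link from $F$ to $U$ goes from $0$ to $\frac gd$, so it is safe and red-strict. The link from $U'$ to $F$ goes from $\frac{d'}d$ to $1$, so it is safe and blue-strict. Again Lemma~\ref{lem:car}(c) applies.
\end{proof}

\begin{remark}
On $d$-regular networks with $w=1$, convergence is thus guaranteed exactly for $\tau>(\lceil d/2\rceil-1)/d$. The threshold is $\frac13$ for $d=3$, $\frac14$ for $d=4$ and $\frac38$ for $d=8$. For every $\tau\in(0,\frac12)$, some regular network has an IRC.
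\end{remark}

\section{Existence of Stable Placements}
An IRC does not rule out stable placements. We now show that they can be absent for tolerant agents as well.

\begin{theorem}\label{thm:np}
For every $\tau\in(0,\frac12]$, there is an instance of the SSG with $w=1$ and only two distinct favorite nodes that has no stable placement. For every fixed rational $\tau\in(0,\frac12]$, deciding whether such an instance has a stable placement is NP-complete.
\end{theorem}
\begin{proof}
For rational $\tau$, stability can be checked in polynomial time. We reduce from \textsc{Clique}~\cite{Karp72}. The construction works for every real $\tau\in(0,\frac12]$, so any no-instance proves the first claim.

Let $H$ have $\nu$ vertices, none isolated, and $m$ edges. Let $\kappa$ be the desired clique size. We may assume $3\le\kappa<\nu$ and $\binom\kappa2\le m$. Put
\[
q=m+2,\qquad k=q\kappa+\binom\kappa2<q\nu .
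\]
Let $K$ be the least integer with $K\ge100q\nu/\tau$ and, if $\tau<\frac12$, also $K\ge1/(\frac12-\tau)$.

\medskip\noindent\textbf{The network.} The nodes are arranged by height, with cardinalities in parentheses.
\begin{center}\small
\begin{tabular}{c|l@{\qquad}c|l}
height & nodes & height & nodes\\ \hline
0 & $f_0$ & 6 & $Q_6\ (K^6)$, $B_6\ (K^4)$\\
1 & $Q_1\ (K^{12})$ & 7 & $Q_7\ (K^{12})$, $B_7\ (K^5)$\\
2 & $Q_2\ (K^6)$, $Z\ (q\nu)$ & 8 & $B_8\ (K^{13})$\\
3 & $c$, $P\ (m)$, $B_3\ (K)$ & 9 & $C\ (K^{39})$\\
4 & $T\ (q\nu)$, $B_4\ (K^2)$ & 10 & $f_1$\\
5 & $c'$, $B_5\ (K^3)$ & &
\end{tabular}
\end{center}
The edges are as follows.
\begin{itemize}[nosep]
\item The sets $Q_1\cup Q_2$, $Q_6\cup Q_7$ and $C\cup\{f_1\}$ are cliques.
\item There are all edges between the two sides of $(f_0,Q_1)$, $(Q_2,c)$, $(c,T)$, $(T,c')$, $(c',Q_6)$, $(Z,B_3)$, $(P,B_4)$ and $(B_j,B_{j+1})$ for $3\le j\le7$.
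\item Both $c$ and $c'$ have one neighbor in $B_4$. Each node of $Q_7$ has one neighbor in $B_8$.
\item The set $C$ is split into blocks of $K^{26}$ nodes, one for each node of $B_8$. That node is adjacent to its block.
\item The set $Z$ consists of $q$ copies of each vertex of $H$, and $P$ has one node per edge of $H$. This node is adjacent to the $2q$ copies of its endpoints and to $K^2+2q$ nodes of $Q_2$.
\item A node $z\in Z$ with $\beta$ neighbors in $P\cup B_3$ gets $r$ neighbors in $Q_1$, where $r$ is the largest integer with $\frac r{r+\beta}<\tau$. Note that $1\le r<\beta\le2K$.
\end{itemize}
The network has polynomial size. No edge skips a height. Every node except $f_0$ has a lower neighbor, and every node except $f_1$ has a higher one. So the distance to $f_0$ is the height, and the distance to $f_1$ is $10$ minus the height.

Let $Q=\{f_0\}\cup Q_1\cup Q_2\cup Q_6\cup Q_7$, and call the nodes of $Q\cup\{c,c'\}$ \emph{heavy}. The \emph{core} consists of the nodes of height at most $7$, and the other nodes form the \emph{bulk}. The core is connected, its nodes have degree at most $2K^{13}$, and at most $2K^5-2$ of them are not heavy.

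\medskip\noindent\textbf{The agents.} There are $|Q|+1+k\le3K^{12}$ red agents. Exactly $|Q_6|+|Q_7|$ of them are \emph{climbers}, with favorite $f_1$. The others are \emph{divers}, with favorite $f_0$. All remaining agents are blue and have favorite $f_1$.

Counting neighbors gives four facts.
\begin{enumerate}[label=(F\arabic*),nosep]
\item The red fraction around a bulk node is at most $3K^{-14}$, and at most $3K^{-27}$ if the node is in $C\cup\{f_1\}$. So in the bulk, red agents are unhappy and blue agents are happy.
\item If all red agents are in the core, then at most $2K^5$ core nodes are blue. The blue fraction is then at most $3K^{-7}$ around a node of $Q$, and at most $2/K$ around $c$ and $c'$. So on heavy nodes, red agents are happy and blue agents are unhappy.
\item For $3\le j\le7$, at most a fraction $1/K<\tau$ of the neighbors of a node in $B_j$ lie outside $B_{j+1}$.
\item Suppose that $Q_1$ is red and $B_3$ is blue. Then the red fraction around $z\in Z$ is at least $\tau$ if and only if $z$ has a red neighbor in $P$.
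\end{enumerate}

\medskip\noindent\textbf{A clique gives a stable placement.} Put the climbers on $Q_6\cup Q_7$. Put the divers on $f_0$, $Q_1$, $Q_2$, $c$, and on the $k$ nodes of $P\cup Z$ that represent the edges and vertices of the clique. All red agents are happy, by (F2), (F4) and because half of the neighbors of a node in $P$ lie in $Q_2$.

The only blue nodes below a diver are nodes of $Z$ without a red neighbor in $P$. The only blue nodes above a climber lie in $B_7$ or in the bulk. A red agent would be unhappy on any of them, so no red agent swaps with a blue one. Two red agents do not swap, because no climber is below a diver. Two blue agents do not swap, because they have the same favorite.

\medskip\noindent\textbf{A stable placement gives a clique.} Fix a stable placement.

\emph{Step 1: all red agents are in the core.} Suppose that some red agent is in the bulk. Assume first that the core or $B_8$ contains a red node. We claim that some blue core node $v$ has a red neighbor $u$, and that some red agent $x$ in the bulk is not on $u$.

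If the core contains a red node, this holds because the core is connected and has more nodes than there are red agents. Otherwise take $v\in B_7$ and a red $u\in B_8$. Swapping $x$ to $v$ raises her ratio from at most $3K^{-14}$ to at least $1/(2K^{13})$. The blue agent moves up and is happy. This contradicts stability.

So all red agents are in $C\cup\{f_1\}$. One of them is in $C$ and has a blue neighbor $v\in B_8$. Swapping another red agent to $v$ raises her ratio from at most $3K^{-27}$ to at least $1/(2K^{26})$. Again the blue agent moves up and is happy, a contradiction.

\emph{Step 2: some heavy node is blue, and all red agents are happy.} Suppose that all heavy nodes are red. Then only $k-1<|T|$ other nodes are red. So some blue agent is on $T$, where she has ratio $0$. If the agent on $c'$ is a diver, she swaps with this blue agent: both get closer, and the diver stays happy thanks to $c$. If the agent on $c'$ is a climber, then some diver is on $Q_6\cup Q_7$, and these two swap. So some heavy node is blue.

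Now suppose that a red agent is unhappy. Her node has degree at least $2$, and more than half of its neighbors are blue. Let her swap with a blue agent on a heavy node. By (F2) she becomes happy. The ratio of the blue agent rises from at most $2/K$ to more than $\frac14$, even if the two are neighbors. This contradicts stability.

By Step 2 and (F3), the sets $B_7,B_6,\dots,B_3$ are blue, in this order. Hence $Z\cup P\cup T$ contains at least $k$ red agents.

\emph{Step 3: all of $Q$ is red, and all red agents outside $Q_6\cup Q_7$ are divers.} A happy red agent on $Z$ has a red neighbor in $P$, and one on $T$ has a red neighbor in $\{c,c'\}$. So $S=P\cup\{c,c'\}$ contains a red node. Stability has two further consequences.
\begin{enumerate}[label=(\roman*),nosep]
\item No climber is strictly below a diver. Otherwise these two happy agents would swap.
\item Consider a red agent on $Z\cup S\cup T$ who has a blue neighbor outside $Q$. Then no blue node of $Q$ is strictly closer to her favorite than she is. Otherwise she would swap there and stay happy, and the ratio of her partner would rise from at most $3K^{-7}$ to at least $1/(2K^6)$.
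\end{enumerate}
Every node of $Z\cup S$ has a blue neighbor in $B_3\cup B_4$, so (ii) applies to every red agent on these nodes.

Suppose that a climber $x$ is outside $Q_6\cup Q_7$. By (i) no diver is in $Q_6\cup Q_7$, so this set contains a blue node. By (ii) all red agents on $Z\cup S$ are divers. In particular, some diver has height at least $3$. By (i), $x$ has height at least $3$, so she is on $T$. If $c'$ is red, this contradicts (i). If $c'$ is blue, it contradicts (ii).

So the climbers fill $Q_6\cup Q_7$. Applying (ii) to a diver on $S$ shows that $\{f_0\}\cup Q_1\cup Q_2$ is red as well.

By Steps 2 and 3, at least one of $c,c'$ is blue, and $Z\cup P\cup T$ contains exactly $k$ or $k+1$ red agents.

\emph{Step 4: if at least two nodes of $P$ are red, then every $z\in Z$ with a red neighbor $p\in P$ is red.} Suppose that $z$ is blue, and swap its agent with the diver on a node $p'\in P\setminus\{p\}$. Both get closer, and the diver stays happy by (F4). The new ratio of the blue agent is at least
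\[
\frac{K^2}{2(K^2+2q)}\ge\frac12-\frac q{K^2}.
\]
If $\tau<\frac12$, this is at least $\tau$. If $\tau=\frac12$, then $r=\beta-1$, and her old ratio was at most
\[
\frac{\beta-1}{2\beta-1}\le\frac12-\frac1{8K}\le\frac12-\frac q{K^2}.
\]
In both cases her discontent does not increase, so the swap is improving, a contradiction.

\emph{Step 5: counting.} Suppose that a diver is on $T$. If some node of $P$ were blue, she would swap there, since both agents would get closer and have ratio at least $\frac12$. So $P$ is red, and by Step 4 so is $Z$. Then $Z\cup P\cup T$ contains at least $q\nu+m+1>k+1$ red agents, a contradiction. Hence $T$ is blue.

Let the red nodes of $P$ represent $m'$ edges that cover $\nu'$ vertices of $H$. If $m'\le1$, then by (F4) the set $Z\cup P$ contains at most $2q+1<k$ red agents. So $m'\ge2$. By (F4) and Step 4, the red nodes of $Z$ are exactly the copies of the covered vertices. Therefore
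\[
q\nu'+m'\in\Big\{q\kappa+\binom\kappa2,\ q\kappa+\binom\kappa2+1\Big\}.
\]
Both $m'$ and $\binom\kappa2+1$ are smaller than $q$. So $\nu'=\kappa$ and $m'\ge\binom\kappa2$, and the covered vertices form a clique of size $\kappa$.
\end{proof}

\section{Conclusion and Open Questions}
For two types of agents, we have determined exactly which combinations of tolerance and neighborhood sizes guarantee convergence in the u-SSG and in the SSG. Without location preferences, convergence is guaranteed below a threshold that always exceeds $\frac12$. With individual favorites on regular networks, it is guaranteed above a threshold that lies below $\frac12$. On general networks, tolerant agents with two favorite nodes may have no stable placement at all.

Our classification of the cf-SSG leaves open some sets $\cD$ that contain a size of at most $\max(2,1/\tau)$. We also do not know whether the cf-SSG always has a stable placement for $\tau\le\frac12$. The general existence claim in~\cite[Theorem~8]{CLM18} does not settle this, because the tree of~\cite{AEGV20} contradicts it for $\tau=1$. Finally, the networks in Theorem~\ref{thm:np} are far from regular. It is open whether the SSG has a stable placement on every regular network when $2\lceil\tau d\rceil<d$.

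\end{document}
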